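# Exact Global Tracking of the Segment Angles of a Planar Continuum Soft Robot with Finitely Many Actuators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking controllers for soft robots are usually certified on a fully actuated model with a few coordinates and then applied to a body with infinitely many. This article proves guarantees for the body itself. The plant is a uniform, inextensible, unshearable planar Kelvin–Voigt rod with arbitrarily large deflections and no contact. Each of its $N$ equal segments carries one torque, and only the segment bending angles and their rates are measured.

For every $N\ge1$ and every bounded reference with three bounded derivatives, however fast, a discontinuous feedback of large but bounded magnitude makes these angles track exponentially from every initial state. The whole rod remains bounded. For sufficiently large $N$, a PD+ law built on a learned $N$-coordinate model with a known error bound makes the entire state converge to a motion within $O(N^{-2})$ of the desired shape. The feedback added to the natural impedance vanishes with the model error and $1/N$. Finally, for stiffness $k$ and frequencies $\omega\le N\sqrt k$ above the relaxation rate of the material, with gravity no stronger than the inertial load, the optimal worst-case shape error is of order $\omega^2/(kN^2)$.

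## I. Introduction

Model-based control can make a soft robot accurate while leaving it compliant. A common design combines the PD+ law [2] with a piecewise constant curvature (PCC) model and lets the body's own stiffness and damping act as the feedback [3]. The model is chosen to have one coordinate per actuator, so its stability proof does not cover the remaining deformations [4].

Evangelisti, Della Santina and Hirche [1] learn such a model with a Lagrangian-Gaussian Process (L-GP). They retain helpful natural forces through projectors and add feedback according to the posterior covariance. Their theorem concerns convergence to a ball for fully actuated, finite-dimensional systems. Their simulations go further: a four-segment model successfully drives a rod of 100 links. They also observe, on a two-link arm, that PD+ control with an imperfect model becomes unstable as the reference speeds up. Together, these experiments raise the question whether the neglected modes of a soft arm impose a speed limit, and how much feedback those modes require.

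Neglected modes can destabilize even linear flexible structures [5]. For underactuated soft robots, global results are available for set-point regulation of finite-dimensional models [6], [7]. Learned reduced-order PD+ control has been analyzed near the training data [8]. Tracking results for the rod equations use inputs distributed along the body [9], [10]. To our knowledge, no global tracking guarantee is known for a geometrically exact continuum arm with finitely many segment torques. This article provides one in the planar case.

### A. Contribution

For the rod of Assumption 1 and the references of Assumption 2, we prove three results.

1. **There is no speed limit (Theorem 1).** For every $N$, the segment angles can be tracked globally and exactly, with bounded torque and bounded internal motion. The torque bound depends on the rod and the reference, but not on the initial state.
2. **A reduced model needs little feedback (Theorem 2).** For large $N$, global exponential convergence needs only a dry-friction term of size "model error plus $O(N^{-2})$" and a damping term that vanishes with the model error and $1/N$. Without added feedback, a sufficiently accurate model gives practical tracking from initial states of size proportional to $N$.
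3. **The required number of actuators is linear in the speed (Theorem 3).** At frequencies $\omega$ that dominate material relaxation and gravity, a small shape error $\eta$ requires of the order of $\omega/\sqrt{k\eta}$ actuators in the worst case, and this many suffice.

The first two results also hold uniformly over all sufficiently fine finite element models of the rod.

The main step compares the rod with an artificial motion confined to thin layers around the segment ends. This adapts Hopf's extension method for viscous flow [11], [12]. The sliding variable and its normalization follow [13], [14]. Obtaining a sliding mode from estimates independent of the gain is an idea used for phase-field equations in [15], and our time-weighted estimate follows the theory of subgradient flows [16]. Controlling a dissipative equation through finitely many nodes is related to [17].

Sections II and III introduce the problem and the models. Section IV contains the controller and its analysis, Section V counts actuators, and Section VI concludes.

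### B. Notation

The plane is identified with $\mathbb C$. Primes denote derivatives in $s\in[0,1]$, and dots denote time derivatives. We write $\|\cdot\|_p$ for the $L^p(0,1)$ norm and $(a,b)=\operatorname{Re}\int_0^1\bar ab$. The configuration space is
$$\mathcal H=\{\phi\in H^1((0,1);\mathbb R):\phi(0)=0\},\qquad \langle\phi,\psi\rangle=\int_0^1\phi'\psi',$$
with norm $\|\phi\|\ge\|\phi\|_\infty$. The subspace $\mathcal H_n$ consists of the functions that are affine on each interval $[(j-1)/n,j/n]$. We put
$$S(\phi)=\phi/\sqrt{1+\|\phi\|^2},\qquad \Lambda(x)=\min(x,\sqrt x).$$
The map $S$ is 1-Lipschitz and has a bounded second derivative. Positive constants $c,C$ may change from line to line.

## II. Problem Formulation

### A. Dynamical System

**Assumption 1.** The robot is an inextensible, unshearable planar rod of unit length and unit mass density, without rotary inertia or contact. It is clamped at $s=0$ and free at $s=1$. Its bending stiffness $k>0$, bending viscosity $d>0$ and gravity vector $g\in\mathbb C$ are constant. The $j$th actuator applies an internal moment $\tau_j$ on the segment $[(j-1)/N,j/N]$.

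Let $\theta(\cdot,t)\in\mathcal H$ be the tangent angle and $r(s)=\int_0^s\mathrm e^{i\theta}$ the centerline. The Lagrangian is $\frac12\|\dot r\|_2^2-\frac k2\|\theta\|^2+(g,r)$, and the Rayleigh function is $\frac d2\|\dot\theta\|^2$. We represent the input by $u\in\mathcal H_N$ with $u'=\tau_j$ on segment $j$. Thus $\|u\|$ is the root mean square torque.

For complex $a\in L^1$, define
$$J_\theta a(s)=i\int_0^s\mathrm e^{i\theta}a,\qquad m_\theta[a,\phi]=(J_\theta a-g,\,J_\theta\phi).$$
We omit the subscript of $J$ when it is the current configuration. Since $\dot r=J\dot\theta$ and $\ddot r=J(\ddot\theta+i\dot\theta^2)$, the equations of motion are
$$m_\theta[\ddot\theta+i\dot\theta^2,\phi]+\langle d\dot\theta+k\theta,\phi\rangle=\langle u,\phi\rangle\qquad\text{for all }\phi\in X. \tag{1}$$
The choice $X=\mathcal H$ gives the continuum. The choice $X=\mathcal H_n$, with $n$ a multiple of $N$, gives a model with $n$ constant curvature elements. Only $X=\mathcal H_N$, the PCC model, is fully actuated.

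A *motion* is a function $\theta\in H^2_{\rm loc}((0,\infty);X)$ that satisfies (1) for almost every $t$. It has initial state $(\theta_0,\theta_1)\in X^2$ if $\theta\to\theta_0$ in $\mathcal H$ and $\dot r\to J_{\theta_0}\theta_1$ in $L^2$ as $t\downarrow0$.

### B. Problem Statement

Let $P$ be the orthogonal projector onto $\mathcal H_N$, and let $Q=I-P$. The function $P\theta$ interpolates $\theta$ at the nodes $j/N$, so it encodes the $N$ segment bending angles. Wirtinger's inequality on each segment gives
$$\|Q\phi\|_2\le\epsilon\|Q\phi\|,\qquad \epsilon=\frac1{\pi N}. \tag{2}$$

**Assumption 2.** The reference $\theta_d\in C^3([0,\infty);\mathcal H_N)$ satisfies $\|\partial_t^j\theta_d\|\le\Omega$ for $j=0,\dots,3$ and some $\Omega\ge1$.

**Objective 1.** Measuring only $P\theta$ and $P\dot\theta$, achieve $P\theta-\theta_d\to0$ from every initial state, with bounded state and torque.

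**Objective 2.** Keep the added feedback and the full shape error $\theta-\theta_d$ small.

**Remark 1.** Bounded inertia, elasticity and damping do not in general keep the unactuated motion bounded. Consider the inertia matrix $\operatorname{diag}(1,(1+\frac12\sin q_1)^{-1})$, with a linear spring and damper on the unactuated coordinate $q_2$. Let $q_1$ follow $\sin q_1=\frac12\cos(2\sqrt k\,t)$ exactly. For $d=0$, the second momentum obeys the unstable Mathieu equation
$$\ddot p+k\big(1+\tfrac14\cos(2\sqrt k\,t)\big)p=0.$$
The instability persists for small $d>0$. A proof for the rod must therefore use more than these properties.

## III. Modeling Framework

### A. Background: Kinematic Estimates

The definition of $J$ gives
$$\|Ja\|_2\le\|a\|_1,\qquad J_{\theta+\psi}a=J_\theta(\mathrm e^{i\psi}a),\qquad \tfrac{\rm d}{{\rm d}t}Ja=J(\dot a+i\dot\theta a). \tag{3}$$
For $\psi\in\mathcal H$, integration by parts gives $J(\psi a)=\psi Ja-\int_0^s\psi'Ja$. Hence
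$$\|J(\psi a)\|_2\le2\|\psi\|\,\|Ja\|_2. \tag{4}$$
Finally, for all $\eta,R>0$ there is $C=C(\eta,R,N)$ such that
$$\|P\phi\|\le\eta\|\phi\|+C\|J_\theta\phi\|_2\qquad\text{whenever }\|\theta\|\le R. \tag{5}$$
Indeed, $F=J_\theta\phi$ satisfies $\|P\phi\|\le2N\|F'\|_\infty$ and $\|F''\|_2\le(1+R)\|\phi\|$. The interpolation inequality $\|F'\|_\infty\le\eta'\|F''\|_2+C_{\eta'}\|F\|_2$ then gives (5).

### B. Background: Reduced-Order and Learned Models

Write $q=P\theta$ and $v=P\dot\theta$. The impedance-preserving PD+ law [3] of the PCC model is the element $u_{\rm PD}(t,q,v)\in\mathcal H_N$ given by
$$\langle u_{\rm PD},\phi\rangle=m_q[\ddot\theta_d+iv\dot\theta_d,\phi]+\langle d\dot\theta_d+k\theta_d,\phi\rangle,\qquad\phi\in\mathcal H_N. \tag{6}$$
In matrix notation, this is $M(q)\ddot q_d+C(q,\dot q)\dot q_d+g(q)+D\dot q_d+Kq_d$. The controller uses an approximation $\hat u$ of it.

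**Assumption 3.** The map $\hat u(t,q,v)\in\mathcal H_N$ is $C^1$. For every $R$ there is $L_R$ such that, whenever $\|q\|\le R$,
$$\|\hat u\|+\|\partial_t\hat u\|+\|\partial_q\hat u\|\le L_R(1+\|v\|),\qquad\|\partial_v\hat u\|\le L_R.$$

This holds for (6) with smooth learned coefficients, such as those of an L-GP posterior mean. It also holds for the same law evaluated along the reference, and for $\hat u=0$. These last two choices are bounded.

## IV. Control Design

### A. Feedforward-Feedback Structure

Fix
$$0<\lambda\le\min\Big\{1,\ \frac d{12},\ \frac{kd}{2(2d+\Omega+1)^2}\Big\} \tag{7}$$
and a convex function $\Psi:\mathcal H_N\to[0,\infty)$ with $\Psi(0)=0$. The controller is
$$u=\hat u(t,q,v)-f,\qquad f\in\partial\Psi(\sigma),\qquad\sigma=v-\dot\theta_d+\lambda S(q-\theta_d). \tag{8}$$
Convexity gives $\langle f,\sigma\rangle\ge\Psi(\sigma)$. A quadratic $\Psi$ yields PD feedback with a saturated proportional part. The choice $\Psi=\beta\|\sigma\|$ yields dry friction: $f=\beta\sigma/\|\sigma\|$ for $\sigma\ne0$, and $\|f\|\le\beta$ for $\sigma=0$.

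### B. Exact Tracking at Any Speed

**Theorem 1 (Any number of actuators).** Let Assumptions 1–3 and (7) hold, let $N\ge1$, and let $\hat u$ be bounded. There are constants $\beta^*,C,n_0$, independent of $\Psi$, such that the following holds for $X=\mathcal H$ and for every $X=\mathcal H_n$ with $n\ge n_0$.

From every initial state, the closed loop (1), (8) has a motion. Every such motion satisfies
$$\|\theta\|+\|\dot\theta\|+\|\ddot r\|_2\le C,\qquad\|f\|\le\beta^* \tag{9}$$
for almost every $t\ge T:=C(1+\|\theta_0\|+\|\theta_1\|)$.

If $\Psi=\beta\|\sigma\|$ with $\beta>\beta^*$, then $\|u\|\le\sup\|\hat u\|+\beta$ throughout. Moreover, for all $t\ge T$, we have $\sigma=0$ and
$$\|P\theta-\theta_d\|+\|P\dot\theta-\dot\theta_d\|\le C\mathrm e^{-\lambda(t-T)}. \tag{10}$$

**Remark 2.** Continuous feedback achieves any positive tolerance. For $\Psi=\frac\kappa2\|\sigma\|^2$, (9) gives $\|\sigma\|\le\beta^*/\kappa$. If $\kappa\ge2\beta^*/\lambda$, it follows from (8) that $\limsup\|P\theta-\theta_d\|\le2\beta^*/(\lambda\kappa)$. The eventual torque bound does not grow with $\kappa$.

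The proof uses two lemmas. The first compares the rod with any curve that has the desired segment angles.

**Lemma 1.** Let $b\in H^2_{\rm loc}([0,\infty);X)$ satisfy $Pb=\theta_d$ and $\|\dot b\|_1\le\Omega+1$. Along any motion, put
$$e=\theta-b,\qquad\chi=S(Pe)+S(Qe),\qquad y=\dot e+\lambda\chi,$$
$$W=\tfrac12\|Jy\|_2^2+\tfrac k2\|e\|^2,\qquad\mathcal D=\tfrac d2\|y\|^2+\tfrac{k\lambda}2\langle e,\chi\rangle.$$
Then $Py=\sigma$ and, with $C=C(k,d,\lambda)$,
$$\dot W\le-\mathcal D+\langle u-d\dot b-kb,y\rangle-m_\theta[\ddot b+i\dot\theta\dot b,y], \tag{11}$$
$$\|y\|^2+\|\dot e\|^2+\Lambda(\|e\|^2)+\Lambda(W)\le C\mathcal D. \tag{12}$$

**Proof.** Orthogonality of $P$ and $Q$ gives
$$\|\chi\|^2\le\min(2,\langle e,\chi\rangle),\qquad\|\dot\chi\|\le\|\dot e\|,\qquad\langle e,\chi\rangle\ge\frac{\|e\|^2}{\sqrt{1+\|e\|^2}}.$$
Since $\Lambda$ is subadditive, these imply (12). By (3),
$$\ddot r=\tfrac{\rm d}{{\rm d}t}(Jy)+J(\ddot b+i\dot\theta\dot b)-\lambda J(\dot\chi+i\dot\theta\chi).$$
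Testing (1) with $y$ therefore gives (11) as an equality, with $-\mathcal D$ replaced by
$$-2\mathcal D+d\lambda\langle\chi,y\rangle+\lambda\big(J(\dot\chi+i\dot\theta\chi),Jy\big).$$
We have $\|\dot\chi+i\dot\theta\chi\|_1\le3\|\dot e\|+(\Omega+1)\|\chi\|$ and $\|\dot e\|\le\|y\|+\lambda\|\chi\|$. By (7), the last two terms sum to at most
$$3\lambda\|y\|^2+\lambda(2d+\Omega+1)\|\chi\|\|y\|\le\tfrac d2\|y\|^2+\tfrac{k\lambda}2\|\chi\|^2\le\mathcal D.\qquad\blacksquare$$

The second lemma turns an energy bound into a pointwise torque bound that does not depend on the feedback.

**Lemma 2.** Let $I=[t_0,t_1]\subset(0,\infty)$ have length at most one. Suppose that a closed-loop motion satisfies
$$\sup_I\big(\|\theta\|+\|\dot r\|_2\big)+\int_I\big(\|\dot\theta\|^2+\Psi(\sigma)\big)\le R.$$
Then, with $\rho=t-t_0$,
$$\operatorname*{ess\,sup}_I\ \rho^2\big(\|\dot\theta\|^2+\|\ddot r\|_2^2+\|f\|^2\big)+\int_I\rho^2\|\ddot\theta\|^2\le C.$$
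The constant depends only on $R,L_R,N,k,d,g,\Omega$.

**Proof.** See Appendix A. $\blacksquare$

**Proof of Theorem 1.** Put $\delta_0=\min(1,d/8)/(N\Omega)$ and $n_0=\lceil1/\delta_0\rceil$. Choose $\delta\in[\delta_0/2,\delta_0]$, taking a multiple of $1/n$ if $X=\mathcal H_n$. Define
$$b(s,t)=\sum_{j=1}^N\theta_d(j/N,t)\,\max\Big(0,\,1-\frac{|s-j/N|}\delta\Big). \tag{13}$$
Then $b\in X$ and $Pb=\theta_d$. The norms $\|b\|,\|\dot b\|,\|\ddot b\|$ are bounded independently of $X$, while
$$\|\dot b\|_1\le N\delta\Omega\le\min(1,d/8).$$
Thus $b$ has the required segment angles but moves very little mass. In particular,
$$\|\dot\theta\dot b\|_1\le\tfrac d8\|\dot\theta\|\le\tfrac d8\|y\|+C,$$
so the material damping dominates the Coriolis term of (11) for any $\Omega$. Since $\hat u$ is bounded,
$$\dot W\le-\mathcal D-\Psi(\sigma)+\tfrac d8\|y\|^2+C\|y\|\le-\tfrac12\mathcal D-\Psi(\sigma)+C. \tag{14}$$

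By (12), there is $W_*$ such that $\dot W\le-c\sqrt W$ whenever $W\ge W_*$. Hence $W\le\max(W(0),W_*)$ at all times, and $W\le W_*$ for $t\ge2\sqrt{W(0)}/c$. Integrating (14) verifies the hypothesis of Lemma 2 on every later unit interval. The resulting $R$ is independent of $\Psi$, $X$ and the initial state. Applying the lemma on the second halves of these intervals proves (9).

If $\Psi=\beta\|\sigma\|$, then $\sigma\ne0$ forces $\|f\|=\beta$. For $\beta>\beta^*$, (9) and continuity therefore give $\sigma=0$ for $t\ge T$. On this time interval, $a=\|P\theta-\theta_d\|$ obeys
$$\dot a=-\frac{\lambda a}{\sqrt{1+a^2}}\le-\frac{\lambda a}{1+a}.$$
Thus $a(t)\le a(T)\mathrm e^{a(T)-\lambda(t-T)}$, and (10) follows. Existence is proved in Appendix C. $\blacksquare$

### C. Exponential Stability with the Natural Impedance

The threshold $\beta^*$ makes no use of the accuracy of the model. We now show that an accurate reduced model makes the required feedback small. In this subsection, constants depend only on $k,d,g,\Omega,\lambda$. They are independent of $N$, $X$, $\Psi$ and $\hat u$.

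**Theorem 2 (Learned PD+ on the continuum).** Let Assumptions 1–3 and (7) hold. There are $N_0,c_*,c_0,\alpha,C>0$ such that, for every $N\ge N_0$ and every $X$, there is a motion $\theta^*$, independent of the controller, with
$$P\theta^*=\theta_d,\qquad\|\theta^*-\theta_d\|_2\le CN^{-2}.$$
Put $E=\|\theta-\theta^*\|+\|\dot r-\dot r^*\|_2$. Suppose that, for all $(t,q,v)$,
$$\|\hat u-u_{\rm PD}\|\le\Delta_0+\Delta_1\|\sigma\|. \tag{15}$$

**(a)** Suppose that
$$\Psi(\sigma)\ge(\Delta_0+c_*N^{-2})\|\sigma\|+\Delta_1\|\sigma\|^2+N^{-1/3}\|\sigma\|^3. \tag{16}$$
Then closed-loop motions exist from every initial state, and all of them satisfy
$$E(t)\le CE(0)\,\mathrm e^{CE(0)-\alpha t}. \tag{17}$$

**(b)** Let $\Psi$ be arbitrary, for example zero. Suppose that $\Delta_0,\Delta_1\le c_0$ and $\|\theta_0\|+\|\theta_1\|\le c_0N$. Then closed-loop motions exist, and all of them satisfy (17) with $C(\Delta_0+N^{-2})$ added to the right-hand side.

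**Remark 3.** The centerline $r_d$ of the reference satisfies $\|r-r_d\|_\infty\le\|\theta-\theta_d\|_2$. In case (a), every point of the arm, including its tip, therefore tracks with asymptotic error $O(N^{-2})$.

The motion $\theta^*$ is supplied by the next lemma.

**Lemma 3.** For all sufficiently large $N$ and every $X$, there is a motion $\theta^*=\theta_d+w\in H^2_{\rm loc}([0,\infty);X)$, driven by some input $u^*$, such that $Pw=0$ and
$$\|w\|+\|\dot w\|\le C\epsilon,\qquad\|J_{\theta^*}\ddot w\|_2\le C\epsilon^2,\qquad\int_t^{t+1}\|\ddot w\|^2\le C\epsilon^2. \tag{18}$$

**Proof.** See Appendix B. $\blacksquare$

**Proof of Theorem 2.** By (2) and (18), $\|w\|_2+\|\dot w\|_2\le C\epsilon^2$. Apply Lemma 1 with $b=\theta^*$. By (3), $cE^2\le W\le CE^2$.

*Step 1: decomposition.* Put $a^*=\ddot b+i\dot b^2$ and $a_d=\ddot\theta_d+i\dot\theta_d^2$. Define
$$\begin{aligned}F(\vartheta,\psi,a,\phi)&=m_{\vartheta+\psi}[a,\phi]-m_\vartheta[a,\phi]\\&=\big(J_\vartheta((\mathrm e^{i\psi}-1)a),J_{\vartheta+\psi}\phi\big)+\big(J_\vartheta a-g,J_\vartheta((\mathrm e^{i\psi}-1)\phi)\big).\end{aligned}$$
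Using (6) and equation (1) for $\theta^*$, inequality (11) becomes
$$\dot W\le-\mathcal D+\langle u-u_{\rm PD},\sigma\rangle+R_0+R_1+R_2, \tag{19}$$
where
$$\begin{aligned}R_0&=m_{\theta_d}[a_d,\sigma]-m_b[a^*,\sigma],\\R_1&=F(\theta_d,Pe,a_d,\sigma)-F(b,e,a^*,y),\\R_2&=\big(J_{P\theta}(i\dot\theta_dP\dot e),J_{P\theta}\sigma\big)-\big(J_\theta(i\dot b\dot e),J_\theta y\big).\end{aligned}$$

*Step 2: the remainders.* Equations (3) and (18) give
$$\|J_ba^*-J_{\theta_d}a_d\|_2\le C\epsilon^2,\qquad\|(J_b-J_{\theta_d})\sigma\|_2\le C\epsilon^2\|\sigma\|.$$
Hence $|R_0|\le c_*N^{-2}\|\sigma\|$, which defines $c_*$.

Put $\mu_1=\min(1,\|e\|)$ and $\mu=\min(1,\epsilon\|e\|)$. Then $\epsilon\mu_1\le\mu$, and (2) and (12) give
$$\|\mathrm e^{ie}-1\|_\infty\le2\mu_1,\qquad\|\mathrm e^{iQe}-1\|_1\le2\mu,\qquad\mu^3\le\mu^2\le C\epsilon\mathcal D. \tag{20}$$
In $F(b,e,a^*,y)$, replace successively $a^*$ by $a_d$, $b$ by $\theta_d$, $y$ by $\sigma$, and $e$ by $Pe$. The four changes are at most $C\|y\|$ times
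$$\mu_1(\epsilon\|\ddot w\|+\epsilon^2),\qquad\mu_1\epsilon^2,\qquad\mu_1\epsilon,\qquad\mu,$$
respectively. Therefore $|R_1|\le C(\mu+\epsilon\mu_1\|\ddot w\|)\|y\|$.

In the second term of $R_2$, replacing $\dot b,\dot e,y$ by their projections costs at most $C\epsilon\|\dot e\|\|y\|$. Replacing $\theta$ by $P\theta$ afterwards costs at most $C(\epsilon+\mu)\|P\dot e\|\|\sigma\|$. Since $\|P\dot e\|\le\|\sigma\|+1$,
$$|R_2|\le C(\epsilon\|\dot e\|+\mu)\|y\|+C_1\mu\|\sigma\|^2.$$

Now use (12), (20) and $\mu_1^2\le CW/(1+W)$. With $p(t)=C\|\ddot w\|^2$, we obtain
$$|R_1|+|R_2|\le C\sqrt\epsilon\,\mathcal D+C_1\mu\|\sigma\|^2+\frac{pW}{1+W}.$$
For large $N_0$, equations (15) and (19) thus give
$$\dot W\le-\tfrac34\mathcal D-\Psi(\sigma)+(\Delta_0+c_*N^{-2})\|\sigma\|+(\Delta_1+C_1\mu)\|\sigma\|^2+\frac{pW}{1+W}. \tag{21}$$

*Step 3: absorption.* In case (a), Young's inequality and (20) give, for large $N_0$,
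$$C_1\mu\|\sigma\|^2\le\tfrac12N^{-1/3}\|\sigma\|^3+CN^{2/3}\mu^3\le\tfrac12N^{-1/3}\|\sigma\|^3+\tfrac14\mathcal D. \tag{22}$$
Condition (16) then absorbs all positive terms in $\sigma$. Set $\Gamma=0$ in this case.

In case (b), set $\Gamma=4(\Delta_0+c_*N^{-2})^2/d$. The positive terms in $\sigma$ sum to at most $\frac14\mathcal D+\Gamma$ as long as
$$\Delta_1+C_1\mu\le d/16. \tag{23}$$
In both cases, for a fixed $c_1>0$,
$$\dot W\le-c_1\Lambda(W)+\frac{pW}{1+W}+\Gamma.$$

*Step 4: integration.* Let $\gamma(t)=2\int_t^\infty\mathrm e^{t-t'}p(t')\,{\rm d}t'$, so that $\dot\gamma=\gamma-2p$. By (18), $\gamma\le\min(1,c_1/2)$ for large $N_0$. The function $V=W+\gamma W/(1+W)$ lies between $W$ and $2W$ and satisfies
$$\dot V\le-c_1\Lambda(W)+\frac{\gamma W}{1+W}+2\Gamma\le-\tfrac{c_1}4\Lambda(V)+2\Gamma.$$
Choose $c_0$ and $N_0$ so that $16\Gamma\le c_1$. Then $\dot V\le-\frac{c_1}8\Lambda(V)$ whenever $V\ge16\Gamma/c_1$. Since $1/\Lambda(V)\le1/V+1/\sqrt V$, the function $\log V+2\sqrt V$ decreases at rate at least $c_1/8$ above that level. Hence
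$$V(t)\le\max\Big\{\frac{16\Gamma}{c_1},\ V(0)\,\mathrm e^{2\sqrt{V(0)}-c_1t/8}\Big\}.$$

We also have $V\le\max(1,V(0))$. In case (b), this gives $\mu\le C(c_0+1/N)$. For small $c_0$ and large $N_0$, condition (23) is therefore strict and persists by continuity. Both estimates follow. Existence is proved in Appendix C. $\blacksquare$

### D. Design Interpretations

With equality in (16), the feedback added to the natural impedance satisfies
$$\|f\|\le\Delta_0+c_*N^{-2}+2\Delta_1\|\sigma\|+3N^{-1/3}\|\sigma\|^2.$$
Near the reference, all neglected modes together thus cost an additional torque of at most $c_*N^{-2}$.

The controller enters (19) only through $\langle u-u_{\rm PD},\sigma\rangle$. Estimate (17) consequently holds along any motion on which this quantity is at most $-c_*N^{-2}\|\sigma\|-N^{-1/3}\|\sigma\|^3$. The friction level may therefore follow a pointwise GP confidence bound. A positive semidefinite covariance-dependent gain on $\sigma$ may also be added, with no restriction on its rate of change. The estimate then holds on the event that the confidence bound is valid. We prove existence of motions only for (8).

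The velocity projector in [1] also produces a force of dry-friction form, directed against the velocity error. In (8), this force is directed against $\sigma$ and sized by the uncertainty. Our theorems concern (8) and do not cover the projector law of [1] itself.

## V. The Number of Actuators

Exact segment angles do not prevent the rod from deforming between the nodes. For $X=\mathcal H$ and a frequency $\omega>0$, we measure the full error by
$$\mathcal E=\overline{\|\theta-\theta_d\|_2}+\frac1\omega\Big(\overline{\|\dot\theta-\dot\theta_d\|_2^2}\Big)^{1/2},\qquad\overline h=\limsup_{t\to\infty}\frac1t\int_1^th.$$

**Theorem 3 (Optimal shape accuracy).** Let Assumptions 1 and 2 hold, with $X=\mathcal H$.

**(a)** Suppose that $k/d\le\omega\le N\sqrt k$, $|g|\le\omega^2$, $\|\dot\theta_d\|\le\omega$ and $\|\ddot\theta_d\|\le\omega^2$. Under the exact tracking controller of Theorem 1, every motion satisfies
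$$\mathcal E\le\frac{2\omega^2}{kN^2}.$$

**(b)** Let $g=0$ and $\theta_d=s(1+\sin\omega t)$. There is an absolute constant $c>0$ such that every motion, under any input whatsoever, satisfies
$$\mathcal E\ge c\min\Big(1,\frac{\omega^2}{kN^2}\Big).$$

The reference in (b) satisfies the bounds in (a). It has constant curvature, so every PCC model predicts that it can be tracked perfectly. For $\omega\ge k/d$, $|g|\le\omega^2$ and a small tolerance $\eta$, the necessary and sufficient number of actuators is therefore of order $\omega/\sqrt{k\eta}$.

**Proof of (a).** Put $b=P\theta$, $w=Q\theta$ and $\kappa=\omega^2\epsilon^2/k$. The hypotheses give $\omega\epsilon^2/d\le\kappa\le\pi^{-2}$. Once $\sigma=0$, the difference $b-\theta_d$ and its first two derivatives tend to zero. Eventually, therefore, $\|\dot b\|\le2\omega$ and $\|J(\ddot b+i\dot b^2)-g\|_2\le4\omega^2$. For $\phi\in Q\mathcal H$, equations (1)–(3) give
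$$\Big|\big(\tfrac{\rm d}{{\rm d}t}(J\dot w),J\phi\big)+\langle d\dot w+kw,\phi\rangle\Big|\le\epsilon\big(4\omega^2+2\omega\epsilon\|\dot w\|\big)\|\phi\|. \tag{24}$$
Take $\phi=\dot w$ and average in time. The state is bounded by (9), so $A=(\overline{\|\dot w\|^2})^{1/2}$ satisfies $d(1-2\kappa)A^2\le4\omega^2\epsilon A$. Thus $\epsilon A\le6\kappa\omega\le\omega$.

Define $\Pi\in Q\mathcal H$ by $\langle\Pi,\phi\rangle=(J\dot w,J\phi)$ for $\phi\in Q\mathcal H$. Then $\|\Pi\|\le\epsilon^2\|\dot w\|$. Differentiating this definition produces the additional term $(J\dot w,J(i\dot\theta\phi))$, which is at most $\epsilon^2\|\dot w\|(2\omega+\epsilon\|\dot w\|)\|\phi\|$ in absolute value. By (24), $\zeta=w+\Pi/d$ satisfies
$$\|d\dot\zeta+k\zeta\|\le\epsilon(2\omega+\epsilon\|\dot w\|)^2+\tfrac kd\|\Pi\|.$$
The left-hand side bounds $d\frac{\rm d}{{\rm d}t}\|\zeta\|+k\|\zeta\|$. Averaging gives
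$$\overline{\|w\|}\le\frac{9\epsilon\omega^2}k+\frac{2\epsilon^2A}d\le\frac{11\epsilon\omega^2}k.$$
By (2), $\mathcal E\le11\kappa+6\kappa\le2\omega^2/(kN^2)$.

**Proof of (b).** Write $K_\theta[\phi]=(J_\theta\dot\theta,J_\theta(i\dot\theta\phi))$. For fixed $\phi\in Q\mathcal H$, the input disappears from (1), leaving
$$\tfrac{\rm d}{{\rm d}t}\big[(\dot r,J\phi)+d\langle\theta,\phi\rangle\big]=K_\theta[\phi]-k\langle\theta,\phi\rangle. \tag{25}$$
Let $\ell(\phi)$ be the mean of $\omega^{-2}K_{\theta_d}[\phi]$ over one period. This is a bounded linear functional on $L^1$ that depends on no parameter.

With $a=1+\sin\omega t$, we have $K_{\theta_d}[s]=\frac12\dot a^2\,{\rm d}\mathcal M/{\rm d}a$, where
$$\mathcal M(a)=\|J_{as}s\|_2^2=\int_0^1\!\!\int_0^1\big(1-\max(s_1,s_2)\big)s_1s_2\cos\big(a(s_1-s_2)\big)\,{\rm d}s_1{\rm d}s_2.$$
The derivative of $\mathcal M$ is negative on $(0,2]$, so $\ell(s)<0$. By the Riemann–Lebesgue lemma, there are absolute constants $j_0\in\mathbb N$ and $c_2>0$ such that
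$$\phi=s\big(1-\cos(2\pi j_0Ns)\big)$$
satisfies $\ell(\phi)\le-c_2$ for every $N$. This function lies in $Q\mathcal H$, and it satisfies $\phi'(1)=0$, $\|\phi\|_\infty\le2$ and $\|\phi''\|_2\le CN^2$.

Put $e=\theta-\theta_d$. Integration by parts and (3) give
$$|\langle\theta,\phi\rangle|=|\langle e,\phi\rangle|\le CN^2\|e\|_2,$$
$$|K_\theta[\phi]-K_{\theta_d}[\phi]|\le C\big(\omega^2\|e\|_2+\omega\|\dot e\|_2+\|\dot e\|_2^2\big),$$
with absolute constants. We may assume $\mathcal E\le1$. The absolute value of the bracket in (25) then has a finite time average, so it is bounded along a sequence of times tending to infinity. Averaging (25) up to those times gives $c_2\omega^2\le C(\omega^2+kN^2)\mathcal E$, which proves (b). $\blacksquare$

## VI. Conclusion

For a uniform, inextensible and unshearable planar Kelvin–Voigt arm, underactuation places no speed limit on exact global tracking of the segment angles. With enough segments, an accurate model with one coordinate per actuator controls the whole continuum with little added feedback. In the frequency range of Theorem 3, speed limits the accuracy between the nodes to order $\omega^2/(kN^2)$.

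The constants $\beta^*$ and $N_0$ have not been optimized and are not intended as tuning values. Spatial rods and contact remain open. In particular, (13) uses the additivity of planar rotations.

## Appendix: Supplementary Proofs

### A. Proof of Lemma 2

Put $\nu=\dot\theta_d-\lambda S(P\theta-\theta_d)$ and $x=\dot\theta-\nu$, so that $Px=\sigma$. Define
$$\xi=\sqrt{1+\|x\|^2},\qquad z=\|J\dot x\|_2,\qquad Z=\xi^2+z^2.$$
The closed loop reads
$$(J\dot x+B,J\phi)+\langle dx+f+G,\phi\rangle=0, \tag{26}$$
where $B=J(\dot\nu+i\dot\theta^2)-g$ and $G=k\theta+d\nu-\hat u$.

We have $\|\nu\|\le C$, $\|\dot\nu\|\le C\xi$ and $\|\ddot\nu\|\le C(\xi^2+\|\dot x\|)$. Also,
$$\dot B=J\big(\ddot\nu+2i\dot\theta\ddot\theta+i\dot\theta(\dot\nu+i\dot\theta^2)\big).$$
Using (4), the bound $\|J\dot\theta\|_2\le R$, Assumption 3 and (5), we obtain
$$\begin{gathered}\|B\|_2+\|G\|\le C\xi,\qquad\|\dot B\|_2\le C(\xi^2+\xi z+\|\dot x\|),\\\|\dot G\|\le C(\xi^2+\|P\dot x\|)\le\tfrac d4\|\dot x\|+C(\xi^2+z).\end{gathered} \tag{27}$$

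Since $\Psi$ is convex and locally Lipschitz, $\frac{\rm d}{{\rm d}t}\Psi(\sigma)=\langle f,\dot\sigma\rangle$ almost everywhere. Testing (26) with $\dot x$ gives
$$z^2+\tfrac{\rm d}{{\rm d}t}\Psi(\sigma)\le C\xi\|\dot x\|. \tag{28}$$

Next, take the forward difference quotient of (26) with step $h$, denoted by a subscript $h$, and test with $x_h$. Monotonicity of $\partial\Psi$ gives $\langle f_h,x_h\rangle\ge0$. The operator $M=J^*J$ on $X$ is $C^1$ in time, and the leading term equals
$$\tfrac12\tfrac{\rm d}{{\rm d}t}\langle Mx_h,x_h\rangle-\tfrac12\langle\dot Mx_h,x_h\rangle+\langle M_h\dot x(t+h),x_h\rangle.$$
The functions $x,B,G$ are $H^1$ in time, so their quotients converge in $L^2$. Letting $h\to0$ gives, in the sense of distributions,
$$\tfrac12\tfrac{\rm d}{{\rm d}t}z^2+d\|\dot x\|^2\le-(\dot B,J\dot x)-\big(J\dot x+B,J(i\dot\theta\dot x)\big)-\langle\dot G,\dot x\rangle.$$
By (4), $\|J(\dot\theta\dot x)\|_2\le C\xi z$. Add $\frac12\frac{\rm d}{{\rm d}t}\xi^2\le\xi\|\dot x\|$, and apply (27) and Young's inequality. This gives
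$$\dot Z+d\|\dot x\|^2\le C\xi^2Z. \tag{29}$$

Set $Y=\rho^2Z+2\rho\Psi(\sigma)$. When (28) and (29) are combined, the terms $2\rho z^2$ cancel, and
$$\dot Y+\tfrac d2\rho^2\|\dot x\|^2\le C\xi^2(1+Y)+2\Psi(\sigma).$$
The right-hand side is integrable. Since $Z\in L^1(I)$, the essential lower limit of $Y$ at $t_0$ is zero. By hypothesis, $\int_I(\xi^2+\Psi(\sigma))\le C$. Grönwall's inequality therefore bounds $Y$ and $\int_I\rho^2\|\dot x\|^2$.

Finally, $\ddot\theta=\dot x+\dot\nu$ and $\ddot r=J\dot x+B+g$. Testing (26) with $f$ gives $\|f\|\le C\sqrt Z$. The stated bounds follow. $\blacksquare$

### B. Proof of Lemma 3

First let $X=\mathcal H_n$ and write $\theta=\theta_d+w$. We solve
$$(J\ddot w+B,J\phi)+\langle d\dot w+kw,\phi\rangle=0\qquad\text{for all }\phi\in QX, \tag{30}$$
where $B=J(\ddot\theta_d+i\dot\theta^2)-g$. The remaining components of (1) then define $u^*$. Since $J$ is injective, (30) is an ordinary differential equation with $C^3$ solutions.

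Set $\dot w(0)=0$. Choose $w(0)$ so that $k\langle w(0),\phi\rangle=-(B,J\phi)$ for all $\phi\in QX$. The right-hand side is continuous in $w(0)$ and bounded by $C\epsilon\|\phi\|$. Brouwer's theorem therefore provides such a point with $\|w(0)\|\le C\epsilon$. It follows that $\ddot w(0)=0$.

Put $z=\|J\ddot w\|_2$. As long as $\|\dot w\|\le1$ and $z\le1$, equations (3) and (4) give $\|B\|_2+\|\dot B\|_2\le C$. By (2) and (30), $\|d\dot w+kw\|\le C\epsilon$. Variation of constants then gives $\|w\|+\|\dot w\|\le C\epsilon$.

Differentiating (30) and testing with $\ddot w$ yields
$$\tfrac12\tfrac{\rm d}{{\rm d}t}z^2+d\|\ddot w\|^2=-k\langle\dot w,\ddot w\rangle-(\dot B,J\ddot w)-\big(J\ddot w+B,J(i\dot\theta\ddot w)\big)\le C\epsilon\|\ddot w\|.$$
Hence $\frac{\rm d}{{\rm d}t}z^2+d\|\ddot w\|^2\le C\epsilon^2$. Since $z\le\epsilon\|\ddot w\|$ and $z(0)=0$, we obtain $z\le C\epsilon^2$, and then the integral bound in (18). For large $N$, both provisional bounds are strict. The solution is therefore global and satisfies (18).

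For $X=\mathcal H$, let $n=2^jN\to\infty$. On every bounded time interval $I$, the solutions are bounded in $H^2(I;\mathcal H)$. A diagonal subsequence converges weakly in that space and, by the Arzelà–Ascoli theorem, strongly in $C^1(I;C[0,1])$. Equation (30) is linear in $\ddot w$, so it passes to the limit for test functions in the dense union of the spaces $Q\mathcal H_n$. The bounds persist by weak lower semicontinuity. $\blacksquare$

### C. Existence of Closed-Loop Motions

For $X=\mathcal H_n$, the closed loop is a differential inclusion whose right-hand side is upper semicontinuous, with nonempty compact convex values. It has local solutions, which continue as long as they remain bounded [18]. The bounds on $W$ in the proofs of Theorems 1 and 2 make them global.

For $X=\mathcal H$, take $n=2^jN$ and project the initial state orthogonally onto $\mathcal H_n^2$. Call the projected state $(\theta_0^n,\theta_1^n)$. On bounded time intervals, the quantities
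$$\|\theta_n\|,\qquad\|\dot r_n\|_2,\qquad\int\big(\|\dot\theta_n\|^2+\Psi(\sigma_n)\big)$$
are bounded independently of $n$. This follows by integrating (14) or (21). In Theorem 2(a), note that the positive terms in $\sigma$ left by (22) are at most $\frac34\Psi(\sigma)$ plus a constant independent of $n$.

On each compact interval $I\subset(0,\infty)$, Lemma 2 bounds $\theta_n$ in $H^2(I;\mathcal H)$ and $f_n$ in $L^\infty(I)$. We pass to the limit in (1) as in Appendix B. Along the subsequence, $\sigma_n$ converges uniformly on $I$ and $f_n$ converges weakly. The integrated subgradient inequality therefore gives $f\in\partial\Psi(\sigma)$ almost everywhere.

It remains to check the initial state. For $t\le1$, we have $\|\theta_n(t)-\theta_0^n\|\le C\sqrt t$. Test (1) with $\psi=\dot\theta_n-\theta_1^n$. Both $\|J\psi\|_2$ and $\|\sigma_n-P\psi\|$ are bounded, and convexity gives $-\langle f_n,\psi\rangle\le\Psi(\sigma_n-P\psi)\le C$. By Assumption 3 and (5),
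$$\tfrac12\tfrac{\rm d}{{\rm d}t}\|J\psi\|_2^2+d\|\psi\|^2\le C\big(1+\|\psi\|+\|P\psi\|^2\big)\le\tfrac d2\|\psi\|^2+C.$$
Thus $\|J\psi\|_2^2\le Ct$. Both estimates pass to the limit, so the limit has the prescribed initial state. $\blacksquare$
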